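\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\title{Distributed Optimization with Node-Dependent Nesterov Momentum and Finite-Time Quantized Averaging: Sharp Rates and the Exact Coefficient Range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimization methods for large networks should be fast, should use short messages, and should tolerate nodes that are tuned differently.
The algorithm QANM of Wu et al.\ addresses the first two requirements.
When all nodes use the classical momentum coefficient, its objective gap decays at rate $1-\kappa^{-1/2}$ up to a quantization residual, where $\kappa$ is the condition number.
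The case of node-dependent coefficients was left open, and we treat it here.
If the coefficients have mean $1-a\kappa^{-1/2}$ and variance at most $v\kappa^{-1/2}$, with $v<4a$, we prove that the worst-case rate is $1-(R(a,v)+o(1))\kappa^{-1/2}$.
The function $R$ is explicit, the upper and lower bounds match, and the order of the residual is unchanged.
A variance with $v\le 2a/3$ does not reduce $R$, whereas for $v>4a$ convergence can fail.
For every $\kappa>1$, we also show that the largest interval from which the nodes can choose their coefficients freely is $\big(-\frac{2\kappa-1}{2\kappa-2},\frac{\kappa}{\kappa-1}\big)$.
Finally, for the classical coefficient we obtain the rate $(1-\kappa^{-1/2})^{4/3}$ together with a smaller residual.
\end{abstract}

\section{Introduction}

Sensor networks, computing clusters and vehicle fleets often have to minimize a sum of costs, each of which is known to a single node.
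Gradient methods suit this task because a node only evaluates its own gradient and talks to its neighbors.
Adding Nesterov momentum \cite{nesterov} lowers the number of iterations from order $\kappa$ to order $\sqrt\kappa$, where $\kappa$ is the condition number.

Two challenges arise when momentum is used over a network.
The first is that messages are quantized, and accelerated methods are sensitive to persistent errors \cite{dgn}.
The second is that the nodes need not share one momentum coefficient.
They may tune it locally, and some may use no momentum at all.
The local gradients are then evaluated at different points, even if the nodes agree on every iterate, so their average is not a gradient of the global cost.

Regarding the first challenge, the schemes in \cite{magnusson,michelusi} refine the quantizer over time and converge to the optimum.
With a fixed quantizer, \cite{qagd} combines gradient descent with the finite-time averaging protocol of \cite{ftqac}, which works on any strongly connected digraph.
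Wu, Du, Doostmohammadian, Johansson and Rikos \cite{qanm} added momentum to this scheme.
Their algorithm, QANM, uses the common coefficient $\beta_{\rm N}=(1-\tau)/(1+\tau)$, where $\tau=\kappa^{-1/2}$.
In dimension $p$, with smoothness constant $L$ and quantization level $\Delta$, their Theorem~1 states that
\begin{equation}\label{eq:source}
f(x^{[k+1]})-f(x^*)\le 2(1-\tau)^{k-1}B+8\big(1+\sqrt{1-\tau}\big)^2\kappa Lp\Delta^2 ,
\end{equation}
where $B$ measures the initial error.
The proof requires all look-ahead points to coincide.
The analysis of node-dependent coefficients, and of the ranges in which they ensure convergence, is posed in \cite{qanm} as future work.

Regarding the second challenge, uncoordinated step sizes are studied in \cite{nedic} and uncoordinated heavy-ball coefficients in \cite{xin}.
These results use real-valued messages and require sufficiently small parameters.
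Much more is known for one coefficient and exact gradients.
The rate $1-\tau$ is not tight \cite{lrp}, and the Lyapunov analysis of \cite{dobson} improves it, for large $\kappa$, to about $1-\frac43\tau$ for $\beta_{\rm N}$ and to about $1-\sqrt2\,\tau$ after retuning.
Pokutta and Stellato \cite{ps} determined the exact worst-case asymptotic rate for $\beta_{\rm N}$.
Asymptotic rate constants for other tunings are given in \cite{pt}, and linear convergence for general coefficients below one is studied in \cite{liwang}.
These single-coefficient results do not account for a spread among the nodes.
This leads to the question studied here: how different can the coefficients be, and what exactly does the difference cost?

\textbf{Main Contributions.}
We keep the step size, the initialization and the communication protocol of QANM, and let node $i$ use its own coefficient $\beta_i$.
\\ \textbullet\ We determine the worst-case accelerated rate, to first order in $\tau$, as a function of the mean and the variance of the coefficients (see Theorem~\ref{thm:main}).
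For example, \emph{any} coefficients in $[0,1]$ with mean $\beta_{\rm N}$ give the rate $1-1.3\tau$ for large $\kappa$, with a residual of the same order as in \eqref{eq:source}.
For this mean, the threshold between acceleration and failure is the variance $8\tau$.
\\ \textbullet\ For every $\kappa>1$, we find the largest interval of coefficients that ensures convergence (see Theorem~\ref{thm:range}).
\\ \textbullet\ In the setting of \cite{qanm}, we improve both the rate and the residual in \eqref{eq:source} for every $\kappa>1$ (see Theorem~\ref{thm:common}).
No choice of coefficients improves the order of the residual (see Proposition~\ref{prop:floor}).

Our analysis applies, at each node, the weighted off-by-one inequality of \cite{lrp}, written with the shifted function values used in \cite{tmm,item}.
The new ingredient is a Lyapunov term that tracks the disagreement of the local updates \emph{before} averaging, relative to a moving reference.
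For the lower bound we superpose planar spirals with a common contraction factor.
This device is used for a single coefficient in \cite{ps} and is related to the cycles of \cite{gtd}.
Here the spirals are driven by a small group of nodes with a negative coefficient.

\section{Notation and Background}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\mathbf 1$ for the all-ones vector.
A superscript $[k]$ is an iteration index.
For a family $u=(u_i)_{i=1}^n$ of vectors, we set $\hat u=\frac1n\sum_iu_i$ and $\|u\|_n^2=\frac1n\sum_i\|u_i\|^2$.
Then
\begin{equation}\label{eq:split}
\|u\|_n^2=\|\hat u\|^2+\|u-\hat u\|_n^2 .
\end{equation}
The coefficients have mean $\hat\beta=\frac1n\sum_i\beta_i$ and variance $\Var(\beta)=\frac1n\sum_i(\beta_i-\hat\beta)^2$.

\subsection{Graph-Theoretic Notions}

The nodes $1,\dots,n$, with $n\ge2$, send messages along the edges of a digraph $\mathcal G$.
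It is strongly connected if each node can reach each other node by a directed path.
Its diameter $D$ is the largest directed distance between two nodes.

\subsection{Quantizers}

For a rational level $\Delta>0$, we use the quantizer $q_\Delta(x)=\Delta\lfloor x/\Delta\rfloor$, applied to each component.
Every component of $x-q_\Delta(x)$ lies in $[0,\Delta)$.

\section{Problem Formulation}

Node $i$ holds a cost $f_i:\mathbb R^p\to\mathbb R$.
Using only quantized messages, the nodes must agree on an approximation of
\[
x^*=\arg\min_{x\in\mathbb R^p}f(x),\qquad f=\frac1n\sum_{i=1}^nf_i .
\]

\subsection*{Operational Assumptions}

The following assumptions are those of \cite{qanm}, and they hold throughout.

\begin{assumption}\label{ass:1}
The digraph $\mathcal G$ is strongly connected, and all nodes know $\Delta$ and a common upper bound on $D$.
\end{assumption}

\begin{assumption}\label{ass:2}
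Each $f_i$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu<L$.
\end{assumption}

Assumption~\ref{ass:1} is needed only by the averaging protocol.
Assumption~\ref{ass:2} ensures that $x^*$ exists and is unique.
We set $\kappa=L/\mu$ and $\tau=\kappa^{-1/2}$.

\section{Distributed Optimization with Quantized Communication and Node-Dependent Momentum}

\subsection{QANM with Node-Dependent Coefficients}

Algorithm~\ref{alg} reduces to QANM when $\beta_i=\beta_{\rm N}$ for all $i$.
It calls the finite-time quantized average consensus protocol FTQAC, given in \cite[Algorithm~2]{qanm}.
No node needs to know the coefficients of the others.

\begin{algorithm}[h]
\caption{QANM with node-dependent momentum}\label{alg}
\textbf{Input.} A common point $x^{[0]}$, and a coefficient $\beta_i\in\mathbb R$ at each node $i$.\\
\textbf{Initialization.} $x_i^{[-1]}=x_i^{[0]}=x^{[0]}$.\\
\textbf{Iteration.} For $k=0,1,\dots$, node $i$ computes
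\begin{enumerate}
\item $s_i^{[k]}=x_i^{[k]}+\beta_i\big(x_i^{[k]}-x_i^{[k-1]}\big)$;
\item $z_i^{[k+1]}=s_i^{[k]}-\frac1L\nabla f_i\big(s_i^{[k]}\big)$;
\item $x_i^{[k+1]}$, the output of FTQAC with input $q_\Delta\big(z_i^{[k+1]}\big)$.
\end{enumerate}
\end{algorithm}

\subsection{Convergence of Algorithm~\ref{alg}}

We use FTQAC only through the following known property.

\begin{proposition}[\cite{ftqac,qagd}]\label{prop:ftqac}
With probability one, FTQAC stops in finite time and returns $q_\Delta\big(\frac1n\sum_jq_\Delta(z_j^{[k+1]})\big)$ at every node.
\end{proposition}

We may therefore write $x^{[k]}$ for the common iterate. Define
\[
G^{[k]}=f(x^{[k]})-f(x^*),\qquad d^{[k]}=x^{[k]}-x^{[k-1]},\qquad e^{[k]}=x^{[k]}-\hat z^{[k]} .
\]
Proposition~\ref{prop:ftqac} gives $\|e^{[k]}\|\le\delta:=2\sqrt p\,\Delta$ for $k\ge1$, as in \cite[Lemma~1]{qanm}.
Our upper bounds use nothing else about the errors, so in their proofs we translate coordinates to have $x^*=0$. Let
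\[
c=1-\tau^2,\qquad b_i=c\beta_i,\qquad b=c\hat\beta,\qquad \tilde b_i=b_i-b,\qquad \sigma^2=c^2\Var(\beta).
\]
The function
\[
F_i(x)=\tfrac1L\big(f_i(x)-f_i(0)-\langle\nabla f_i(0),x\rangle\big)-\tfrac{\tau^2}2\|x\|^2
\]
is convex and $c$-smooth, with minimum $F_i(0)=0$.
The average $\hat F$ satisfies $f(x)-f(x^*)=L\hat F(x)+\frac\mu2\|x\|^2$.
For $k\ge0$ we set
\begin{gather*}
y_i^{[k]}=cs_i^{[k]}=cx^{[k]}+b_id^{[k]},\qquad
g_i^{[k+1]}=\nabla F_i(s_i^{[k]}),\\
\zeta_i^{[k+1]}=y_i^{[k]}-g_i^{[k+1]},\qquad
\phi_i^{[k+1]}=2cF_i(s_i^{[k]})-\|g_i^{[k+1]}\|^2 .
\end{gather*}
Since $\zeta_i^{[k]}=z_i^{[k]}+\nabla f_i(0)/L$, the mean of $\zeta^{[k]}$ is $\hat z^{[k]}$. Hence
\begin{equation}\label{eq:d}
d^{[k+1]}=bd^{[k]}-\tau^2x^{[k]}-\hat g^{[k+1]}+e^{[k+1]} .
\end{equation}
The disagreement before averaging is $w_i^{[k]}=\zeta_i^{[k]}-\hat z^{[k]}$.
For $\pi\in\mathbb R^p$, we write $\tilde b\pi$ for the family $(\tilde b_i\pi)_i$.

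All our upper bounds come from the next lemma, with different choices of $\rho$ and $\pi$.

\begin{lemma}\label{lem:step}
For all $k\ge1$, $\rho\in[0,1]$ and $\pi\in\mathbb R^p$, we have $\hat\phi^{[k]}\ge0$ and
\begin{multline}\label{eq:step}
\hat\phi^{[k+1]}+\|\hat z^{[k+1]}-\rho x^{[k]}\|^2+\|w^{[k+1]}-\tilde b\pi\|_n^2+\|\hat g^{[k+1]}-\rho e^{[k]}\|^2\\
\le\rho\hat\phi^{[k]}+\|(c-\rho)x^{[k]}+bd^{[k]}\|^2+\sigma^2\|d^{[k]}-\pi\|^2+\|\rho w^{[k]}-\tilde b\pi\|_n^2+\rho^2\delta^2 .
\end{multline}
\end{lemma}
\textbf{Proof.} See Appendix~\ref{app:step}. \hfill$\blacksquare$

\begin{lemma}\label{lem:gap}
For $k\ge1$,
\begin{gather}
2cG^{[k]}/L\le\hat\phi^{[k]}+\|w^{[k]}\|_n^2+\tau^2\|\hat z^{[k]}\|^2+c\delta^2,\label{eq:gap}\\
\hat\phi^{[1]}+\|w^{[1]}\|_n^2=2c\hat F(x^{[0]})-\|\hat g^{[1]}\|^2.\label{eq:first}
\end{gather}
Moreover, $S^{[k]}:=\hat\phi^{[k]}+\|w^{[k]}\|_n^2+\|d^{[k]}\|^2+\tau^2\|x^{[k]}\|^2$ satisfies
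\begin{equation}\label{eq:S}
G^{[k]}\le\frac Lc\big(S^{[k]}+\delta^2\big),\qquad S^{[1]}\le\frac{12G^{[0]}}L+6\delta^2 .
\end{equation}
\end{lemma}
\textbf{Proof.} See Appendix~\ref{app:gap}. \hfill$\blacksquare$

An \emph{instance} consists of a digraph, local costs, coefficients and an initial point.
We say that it \emph{has rate} $\vartheta\in(0,1)$ if $G^{[k]}\le C(\vartheta^k+\Delta^2)$ for all $k$ and all $\Delta$, where $C$ may depend on the whole instance.
For $a>0$ and $0\le v<4a$, define
\begin{equation}\label{eq:R1}
R_1(a,v)=\min_{0\le t\le1}\frac{2a-\frac{vt}{1+t}}{3-t}=
\begin{cases}
2a/3,&v\le 2a/3,\\[1mm]
\big(\sqrt v+\sqrt{8a-3v}\big)^2/16,&2a/3\le v\le2a,\\[1mm]
a-v/4,&2a\le v<4a,
\end{cases}
\end{equation}
and
\[
R(a,v)=\min\Big\{R_1(a,v),\ a-\sqrt{\max\{a^2-4,0\}}\Big\}.
\]

\begin{theorem}[Sharp accelerated rate]\label{thm:main}
Fix $a>0$ and $v\ge0$.
Prescribe a mean $\hat\beta=1-(a+o(1))\tau$ as a function of $\kappa\to\infty$.
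Call an instance admissible if its coefficients have this mean and $\Var(\beta)\le v\tau$.
Each of the following holds for all sufficiently large $\kappa$.
\begin{enumerate}
\item[(i)] If $v<4a$ and $0<r<R(a,v)$, then every admissible instance satisfies
\[
G^{[k]}\le C(1-r\tau)^kG^{[0]}+C\kappa Lp\Delta^2\qquad(k\ge0),
\]
where $C$ depends only on $a$, $v$ and $r$.
\item[(ii)] If $v<4a$ and $r>R(a,v)$, then some admissible instance does not have rate $1-r\tau$.
\item[(iii)] If $v>4a$, then some admissible instance with scalar quadratic costs has no rate $\vartheta<1$.
\end{enumerate}
The threshold on $\kappa$ depends only on $a$, $v$, $r$ and the prescribed mean.
\end{theorem}
\textbf{Proof.} See Appendices~\ref{app:upper} and~\ref{app:lower}. \hfill$\blacksquare$

\begin{theorem}[Exact coefficient range]\label{thm:range}
Let $\kappa>1$ and $m=1-\tau^2/2$, and define
\[
\mathcal I=\Big(-\frac mc,\frac1c\Big)=\Big(-\frac{2\kappa-1}{2\kappa-2},\frac\kappa{\kappa-1}\Big),\qquad
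\Gamma=\frac1n\sum_{i=1}^n(1-b_i)(b_i+m).
\]
If $\Gamma>0$, and in particular if $\beta_i\in\mathcal I$ for all $i$, then
\[
G^{[k]}\le C\big(\vartheta^kG^{[0]}+Lp\Delta^2\big),\qquad
\vartheta=1-\min\Big\{\frac\Gamma{12},\frac{\tau^2}{2(1-b)}\Big\}\in(0,1),
\]
where $C$ depends only on $\kappa$, $\hat\beta$ and $\Var(\beta)$.
Conversely, for every $\beta\notin\mathcal I$, some instance with all $\beta_i=\beta$ has no rate $\vartheta<1$.
\end{theorem}
\textbf{Proof.} See Appendix~\ref{app:range}. \hfill$\blacksquare$

\begin{theorem}[Classical coefficient]\label{thm:common}
If $\beta_i=\beta_{\rm N}$ for all $i$, then for every $\kappa>1$ and $k\ge0$,
\[
G^{[k+1]}\le59\,(1-\tau)^{4k/3}G^{[0]}+8\kappa Lp\Delta^2 .
\]
\end{theorem}
\textbf{Proof.} See Appendix~\ref{app:common}. \hfill$\blacksquare$

\begin{remark}[Interpretation of Theorem~\ref{thm:main}]
Only the mean and the variance are constrained, so individual coefficients may be negative or larger than one.
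Take $\hat\beta=\beta_{\rm N}$, so that $a=2$.
Then $R=4/3$ as long as $\Var(\beta)\le4\tau/3$.
Coefficients in $[0,1]$ satisfy $\Var(\beta)\le\hat\beta(1-\hat\beta)\le2\tau$, and $R(2,2)=(3+\sqrt5)/4>1.3$.
Coefficients in $[-1,1]$ satisfy $\Var(\beta)\le1-\hat\beta^2\le4\tau$, and $R(2,4)=1$.
The exponent tends to zero as $v\uparrow8$.
The largest value of $R$ is $\sqrt2$, attained at $a=3/\sqrt2$ for all $v\le\sqrt2$.
\end{remark}

\begin{remark}[Comparison with Current Literature]
The value $R(a,0)$ is the exponent found in \cite{dobson}, and sharp single-coefficient rates appear in \cite{ps,pt}.
We claim no novelty for the unquantized case $v=0$.
To our knowledge, the dependence on $v$, the threshold $v=4a$ and the range in Theorem~\ref{thm:range} are new even without quantization.
Theorem~\ref{thm:common} shows that the known exponent $4/3$ survives quantization.
Its residual is smaller than that in \eqref{eq:source} by the factor $(1+\sqrt{1-\tau})^2$, while its transient has a larger numerical constant.
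The triple momentum method \cite{tmm} attains the rate $(1-\tau)^2$ with exact gradients, but it is a different recursion.
\end{remark}

\begin{remark}[Scope of the Results]
Theorem~\ref{thm:main} is sharp to first order in $\tau$, in the worst case over $n$, $p$ and the costs.
The instances in (ii) and (iii) may have a number of nodes that grows with $\kappa$, and those in (ii) may have a large dimension.
Theorem~\ref{thm:range} characterizes the safe ranges.
We do not claim that $\Gamma>0$ is necessary for each individual coefficient vector.
\end{remark}

\section{Application: Distributed Sensor Fusion}

We illustrate the results analytically for sensors with costs $f_i(x)=\frac12(x-o_i)^\top P_i(x-o_i)$.
Here $o_i$ is a measurement, and $P_i$ is symmetric with eigenvalues in $[\mu,L]$.

In the experiment of \cite{qanm} one can take $\mu=1/16$ and $L=5$, so $\kappa=80$.
By Theorem~\ref{thm:range}, each sensor may choose any coefficient in $(-159/158,\,80/79)$.
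For the classical coefficient, Theorem~\ref{thm:common} lowers the guaranteed rate from about $0.888$ to about $0.854$.
It lowers the residual from about $30\kappa Lp\Delta^2$ to $8\kappa Lp\Delta^2$.

Next, consider a large ill-conditioned network in which a fraction of about $\tau$ of the sensors use no momentum.
If the others keep $\beta_{\rm N}$, the exponent in Theorem~\ref{thm:main} is $R(3,1)=3-\sqrt5\approx0.76$.
If they raise their coefficient so as to restore the mean $\beta_{\rm N}$, it is $R(2,1)=4/3$, and nothing is lost.

Finally, tuning the coefficients cannot remove the factor $\kappa$ from the residual.

\begin{proposition}\label{prop:floor}
For all $n$, $p$, $\Delta$ and all coefficients, there is a sensor fusion problem with $G^{[k]}=2(1-1/n)^2\kappa Lp\Delta^2$ for every $k$.
\end{proposition}
\textbf{Proof.}
Take $P_i=\mu I$ and $x^{[0]}=0$.
Let $o_i=(2-1/n)\kappa\Delta\mathbf 1$ for $i<n$, and $o_n=(1-1/n)\kappa\Delta\mathbf 1$.
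If $x^{[k]}=x^{[k-1]}=0$, then $z_i^{[k+1]}=o_i/\kappa$.
The quantized values average to $(1-1/n)\Delta\mathbf 1$, so $x^{[k+1]}=0$ by Proposition~\ref{prop:ftqac}.
Thus $G^{[k]}=\frac\mu2\|x^*\|^2$ for all $k$, with $x^*=2(1-1/n)\kappa\Delta\mathbf 1$. \hfill$\blacksquare$

\section{Conclusions and Future Directions}

We extended the convergence theorem of QANM to node-dependent momentum.
The mean and the variance of the coefficients determine the worst-case accelerated rate to first order, and the safe range of coefficients is now known for every condition number.
It remains open to find the exact variance threshold at finite $\kappa$, and the exact rate for a fixed number of nodes.

\appendices

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

Symbols introduced in an appendix are local to it.
A convex $c$-smooth function satisfies \cite[Theorem~2.1.5]{nesterov}
\[
F_i(x')\ge F_i(x)+\langle\nabla F_i(x),x'-x\rangle+\tfrac1{2c}\|\nabla F_i(x')-\nabla F_i(x)\|^2 .
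\]
Take $(x,x')$ equal to $(0,s_i^{[k-1]})$, $(s_i^{[k]},s_i^{[k-1]})$ and $(s_i^{[k]},0)$, and multiply by $2c$. This gives
\[
\phi_i^{[k]}\ge0,\qquad
\phi_i^{[k+1]}-\phi_i^{[k]}\le2\langle g_i^{[k+1]},\zeta_i^{[k+1]}-\zeta_i^{[k]}\rangle,\qquad
\phi_i^{[k+1]}\le2\langle g_i^{[k+1]},\zeta_i^{[k+1]}\rangle .
\]
Subtract the reference point $\rho x^{[k]}+\tilde b_i\pi$ from $y_i^{[k]}$, $\rho\zeta_i^{[k]}$ and $\zeta_i^{[k+1]}$, and call the results $A_i$, $B_i$ and $Z_i$.
Combining the last two inequalities with weights $\rho$ and $1-\rho$ yields
\[
\phi_i^{[k+1]}-\rho\phi_i^{[k]}\le2\langle A_i-Z_i,Z_i-B_i\rangle
=\|A_i\|^2+\|B_i\|^2-\|Z_i\|^2-\|A_i+B_i-Z_i\|^2 .
\]
The means of $A$, $B$, $Z$ and $A+B-Z$ are, in this order,
\[
(c-\rho)x^{[k]}+bd^{[k]},\qquad-\rho e^{[k]},\qquad\hat z^{[k+1]}-\rho x^{[k]},\qquad\hat g^{[k+1]}-\rho e^{[k]} .
\]
The deviations of the first three from their means are $\tilde b(d^{[k]}-\pi)$, $\rho w^{[k]}-\tilde b\pi$ and $w^{[k+1]}-\tilde b\pi$.
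Average over $i$, apply \eqref{eq:split}, and drop the deviation of the fourth family. This proves \eqref{eq:step}.

\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

Smoothness of $F_i$ at $s_i^{[k-1]}$ gives
\[
2cF_i(x)\le2cF_i(s_i^{[k-1]})+2\langle g_i^{[k]},cx-y_i^{[k-1]}\rangle+\|cx-y_i^{[k-1]}\|^2=\phi_i^{[k]}+\|\zeta_i^{[k]}-cx\|^2 .
\]
Put $x=x^{[k]}=\hat z^{[k]}+e^{[k]}$ and average over $i$.
Then \eqref{eq:gap} follows from \eqref{eq:split} and the identity
\[
\|\hat z^{[k]}-cx^{[k]}\|^2+c\tau^2\|x^{[k]}\|^2=\tau^2\|\hat z^{[k]}\|^2+c\|e^{[k]}\|^2 .
\]
Since $s_i^{[0]}=x^{[0]}$, we have $w_i^{[1]}=\hat g^{[1]}-g_i^{[1]}$, and \eqref{eq:split} gives \eqref{eq:first}.

The first bound in \eqref{eq:S} follows from \eqref{eq:gap} and $\|\hat z^{[k]}\|^2\le2\|x^{[k]}\|^2+2\delta^2$.
For the second, \eqref{eq:d} with $d^{[0]}=0$ gives
\[
\|d^{[1]}\|^2+\tau^2\|x^{[1]}\|^2\le6\big(\tau^2\|x^{[0]}\|^2+\|\hat g^{[1]}\|^2+\delta^2\big).
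\]
Adding six times the nonnegative quantity \eqref{eq:first} completes the proof.

\section{Proof of Theorem~\ref{thm:main}(i)}\label{app:upper}

\textbf{Parameters.}
Define $R_1$ by the minimum in \eqref{eq:R1}. A number $r>0$ satisfies $r<R_1$ if and only if
\begin{equation}\label{eq:maxt}
\max_{0\le t\le1}\Big\{(1-t)r+\frac{vt}{1+t}\Big\}<2a-2r .
\end{equation}
By concavity, the maximizer $t$ is the point of $[0,1]$ nearest to $\sqrt{v/r}-1$.
The maximum equals $r$ for $v\le r$, equals $r+(\sqrt v-\sqrt r)^2$ for $r\le v\le4r$, and equals $v/2$ for $v\ge4r$.
Solving for equality in \eqref{eq:maxt} gives the closed form in \eqref{eq:R1}.

Now fix $0<r<R$, take this maximizer $t$, and put $\theta=1/(1+t)$.
Then $t/(1+t)=t\theta^2+(1-\theta)^2$, and in each of the three cases $(1-t)r+t\theta^2v=\max\{r,\theta^2v\}$.
By \eqref{eq:maxt}, we can choose $\ell$ with $\max\{r,\theta^2v\}<2\ell-r<2a-2r-(1-\theta)^2v$. Equivalently,
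\begin{equation}\label{eq:par}
\ell>r,\qquad2\ell-\theta^2v>r,\qquad K:=2a-2\ell-r>(1-\theta)^2v .
\end{equation}
Also $P:=1-ar/2+r^2/4>0$.
This is automatic for $a<2$, and it follows from $r<a-\sqrt{a^2-4}$ for $a\ge2$. Set
\begin{gather*}
\rho=1-\ell\tau,\qquad \nu=P+(2\ell-r)K/4>0,\\
X^{[k]}=\tau x^{[k]},\qquad
\pi^{[k]}=\theta d^{[k]}-(1-\theta)\tfrac r2X^{[k]} .
\end{gather*}
For $k\ge1$, the Lyapunov function is
\[
V^{[k]}=\hat\phi^{[k]}+N^{[k]}+\frac{\|\rho w^{[k]}-\tilde b\pi^{[k]}\|_n^2}{1-r\tau},\qquad
N^{[k]}=\|x^{[k]}-\rho x^{[k-1]}\|^2+\nu\|X^{[k-1]}\|^2 .
\]
Below we omit the index $[k]$ and write $+$ for $[k+1]$.
The symbols $O$ and $o$ refer to $\tau\to0$ and are uniform in $k$ and in the instance.
The constants in $O$ depend only on $a,v,r$.

We have $b=1-a\tau+o(\tau)$ and $\sigma^2\le v\tau$.
The form $N=\|\rho d+\ell X\|^2+\nu\|X-\tau d\|^2$ is uniformly positive definite in $(d,X)$, and $\|\tilde b\pi\|_n^2=O(\tau)N$.
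Hence $V=O(S)$ and $S=O(V)$.

\textbf{The mean.}
Since $(c-\rho)x=(\ell-\tau)X$, a first-order expansion gives
\[
(1-r\tau)N-\|(c-\rho)x+bd\|^2-\nu\|X\|^2=\tau Q+o(\tau)V,
\]
where
\begin{align*}
Q&=-r\big(\|d+\ell X\|^2+\nu\|X\|^2\big)+2\langle d+\ell X,(a-\ell)d+X\rangle-2\nu\langle X,d\rangle\\
&=K\|d+\tfrac r2X\|^2+(2\ell-r)P\|X\|^2 .
\end{align*}
The second equality follows by comparing coefficients, using $\nu=1-ar+r^2/2+\ell(a-\ell)$.
Because $d-\pi=(1-\theta)(d+\frac r2X)$, \eqref{eq:par} gives $\sigma^2\|d-\pi\|^2\le\tau Q$.
It also gives $\rho\le1-r\tau$. Put
\[
E^2=\|w^+-\tilde b\pi\|_n^2+\|\hat g^+-\rho e\|^2 .
\]
Lemma~\ref{lem:step} now yields
\begin{equation}\label{eq:mean}
\hat\phi^++\|\hat z^+-\rho x\|^2+\nu\|X\|^2+E^2\le(1-r\tau+o(\tau))V+\delta^2 .
\end{equation}

\textbf{The disagreement.}
By \eqref{eq:mean} and \eqref{eq:d}, both $\hat g^+$ and $d^+$ are $O(\sqrt V+\delta)$.
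Using \eqref{eq:d} again, together with $X^+=X+\tau d^+$, we get
\[
\pi^+-\rho\pi=-\theta(\hat g^+-\rho e)+O(\tau\sqrt V+\delta).
\]
Write $\rho w^+-\tilde b\pi^+=\rho(w^+-\tilde b\pi)-\tilde b(\pi^+-\rho\pi)$.
The triangle and Cauchy--Schwarz inequalities give
\[
\|\rho w^+-\tilde b\pi^+\|_n\le\sqrt{\rho^2+\theta^2\sigma^2}\;E+O(\tau^{3/2}\sqrt V+\delta).
\]
By \eqref{eq:par}, $\rho^2+\theta^2\sigma^2\le1-r\tau$ for small $\tau$.
Also $\|x^+-\rho x\|\le\|\hat z^+-\rho x\|+\delta$.
Therefore \eqref{eq:mean} and Minkowski's inequality imply
\[
\sqrt{V^+}\le\big(1-\tfrac r2\tau+o(\tau)\big)\sqrt V+O(\delta).
\]

\textbf{Conclusion.}
Apply this argument with a number in $(r,R)$ in place of $r$, which absorbs the term $o(\tau)$.
Summing the geometric series gives
\[
\sqrt{V^{[k]}}\le(1-r\tau)^{(k-1)/2}\sqrt{V^{[1]}}+O(\delta/\tau).
\]
Part (i) follows from \eqref{eq:S} and $\delta^2/\tau^2=4\kappa p\Delta^2$.

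\section{Proof of Theorem~\ref{thm:main}(ii) and (iii)}\label{app:lower}

Call the iterates with $e^{[k]}\equiv0$ \emph{exact}.
For fixed $k$, the quantized iterate tends to the exact one as $\Delta\to0$, because the gradients are continuous.
So if an instance has rate $\vartheta$, its exact iterates satisfy $\|x^{[k]}-x^*\|^2=O(\vartheta^k)$.
It is thus enough to study exact iterates, on any strongly connected digraph.

\subsection{Quadratic Instances}

Consider a scalar second-order linear recurrence with characteristic roots $\xi_1,\xi_2\ne1$, started at $x^{[-1]}=x^{[0]}=1$.
Then $x^{[k]}-\xi_2x^{[k-1]}=(1-\xi_2)\xi_1^k$, and likewise with the roots exchanged.
Hence $|x^{[k]}|^2=O(\vartheta^k)$ requires
\begin{equation}\label{eq:roots}
\vartheta\ge\max\{|\xi_1|^2,|\xi_2|^2\}\ge|\xi_1\xi_2| .
\end{equation}

For (iii), fix $a'\in(a,v/4)$ and take a rational $\varepsilon=(a'+o(1))\tau$.
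Give a fraction $\varepsilon$ of the nodes the coefficient $-1$ and the cost $Lx^2/2$.
Give the others the coefficient $(\hat\beta+\varepsilon)/(1-\varepsilon)$ and the cost $\mu x^2/2$.
The mean is $\hat\beta$ and the variance is $(4a'+o(1))\tau\le v\tau$.
The exact iterates obey
\[
x^{[k+1]}=c(1-\varepsilon)x^{[k]}+c(\hat\beta+\varepsilon)d^{[k]} .
\]
Here $1$ is not a root, and $\xi_1\xi_2=c(\hat\beta+\varepsilon)>1$ for small $\tau$.
By \eqref{eq:roots}, this proves (iii).

If all nodes have the coefficient $\hat\beta$ and the cost $\mu x^2/2$, the characteristic polynomial is
\begin{equation}\label{eq:chi}
\chi(\xi)=\xi^2-(c+b)\xi+b,\qquad\chi(1)=\tau^2 .
\end{equation}
With $\xi=1-u\tau$, the equation $\chi(\xi)=0$ becomes $u^2-(a+o(1))u+1=0$.
For $a>2$, one root therefore has $|\xi|^2=1-(a-\sqrt{a^2-4}+o(1))\tau$.
This proves (ii) when $R<R_1$, since that case requires $a>2$.

\subsection{Nonquadratic Instances}

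It remains to treat $R=R_1$.
We find numbers $r>R_1$, arbitrarily close to $R_1$, with the following property: for all small $\tau$, some admissible instance has exact iterates with $\|x^{[k]}-x^*\|^2\ge e^{-r\tau k}$.
This suffices, because $e^{-r\tau}>1-r\tau$.

\textbf{Step 1: Coefficients.}
A fraction $\varepsilon$ of the nodes will be called active, and the rest passive.

If $v=0$, let all nodes be active with coefficient $\hat\beta$.
Put $\varepsilon=1$, $t=0$ and $\beta_0=1$, and fix a small $\omega_0>0$.

If $v>0$, fix $t\in(0,1)$ near a minimizer in \eqref{eq:R1}, and fix $\omega_0>0$ with $\omega_0^2$ slightly below $vt/(1+t)^2$.
Take a rational $\varepsilon=(1+o(1))\tau\omega_0^2/t$.
Active nodes use $\beta_0=-t$, and passive nodes use $(\hat\beta+\varepsilon t)/(1-\varepsilon)$.
The mean is $\hat\beta$, and the variance is $(1+o(1))\varepsilon(1+t)^2\le v\tau$.

In both cases $\tau/\varepsilon\to t/\omega_0^2$, all $b_i$ exceed $-c$, and the value $b_{\rm act}$ of $b_i$ at the active nodes tends to $\beta_0$.
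Moreover,
\[
r_0=\frac{2a+\omega_0^2(2\beta_0-1+t)}{3-t}
\]
exceeds $R_1>0$ and can be made arbitrarily close to it.
Fix $r$ slightly above $r_0$, and define
\[
A(\omega)=\omega^2(1-t\omega^2/\omega_0^2),\qquad B(\omega)=\omega(a-r+\beta_0\omega^2).
\]
At $\omega=\omega_0$ we have $A>0$ and $\omega B-\frac r2A=\frac12\omega^2A-\frac12\omega^2(3-t)(r-r_0)$.
So if $r-r_0$ is small, continuity gives $\lambda\in(0,\frac12)$ and a compact interval $J\subset(0,\infty)$ of positive length such that
\begin{equation}\label{eq:band}
\big|\omega B-(1-2\lambda)\tfrac r2A\big|<\tfrac12\omega^2A\qquad\text{on }J .
\end{equation}
In particular $A>0$ on $J$.
None of $t,\omega_0,r,\lambda,J$ depends on $\tau$.

\textbf{Step 2: The trajectory.}
Let $h=\sqrt\tau$, $\eta=e^{-r\tau/2}$ and $\xi(\omega)=\eta e^{\mathrm i\omega h}$.
For a probability measure $\mathsf m$ on $J$, regard $L^2(\mathsf m;\mathbb C)$ as a real Hilbert space. Define
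\[
H=\frac{c+b(1-1/\xi)-\xi}\tau,\qquad Y=c+b_{\rm act}(1-1/\xi),
\]
and
\[
x^{[k]}=\xi^k,\qquad g^{[k+1]}=\frac\tau\varepsilon H\xi^k,\qquad\zeta^{[k+1]}=Y\xi^k-g^{[k+1]} .
\]
Let $g_i^{[k+1]}$ equal $g^{[k+1]}$ at active nodes and $0$ at passive nodes.
For $k\ge1$, put $\zeta_i^{[k+1]}=cx^{[k]}+b_id^{[k]}-g_i^{[k+1]}$.
These points average to $x^{[k+1]}$, and at active nodes they equal $\zeta^{[k+1]}$.

We have $-\tau H=(\xi-2+1/\xi)+(1-b)(1-1/\xi)+\tau^2$. Hence, uniformly on $J$,
\[
H=\omega^2-\mathrm i(a-r)\omega h+o(h),\qquad Y=1+\mathrm i\beta_0\omega h+o(h).
\]
Since $|H|^2$ is real, it follows that $\overline H\,(Y-\frac\tau\varepsilon H)=A_\tau+\mathrm ihB_\tau$, with real functions $A_\tau\to A$ and $B_\tau\to B$ uniformly on $J$. Thus
\begin{equation}\label{eq:corr}
\langle g^{[k]},\zeta^{[k+j]}\rangle=\frac\tau\varepsilon\eta^{2k-2+j}\Phi(j),\qquad
\Phi(j)=\int\big(A_\tau\cos(\omega hj)-hB_\tau\sin(\omega hj)\big)\,d\mathsf m .
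\end{equation}

\textbf{Step 3: A correlation inequality.}
Let $\mathsf m$ be uniform on $J$, and put $\Lambda_j=(1-\lambda)\eta^j+\lambda\eta^{-j}$.
We claim that, for small $\tau$,
\begin{equation}\label{eq:claim}
\Phi(j)<\Lambda_j\Phi(0)\qquad\text{for all integers }j\ne0 .
\end{equation}
Write $s=hj$, so that $|s|\ge h$, and note that $\Phi(0)>0$.
From $e^u\ge1+u$ we get $\Lambda_j\ge1-(1-2\lambda)rhs/2$. Therefore
\[
\frac{\Lambda_j\Phi(0)-\Phi(j)}{s^2}\ge\int\Big(A_\tau\frac{1-\cos\omega s}{s^2}-\Big|B_\tau\frac{\sin\omega s}s-(1-2\lambda)\frac r2A_\tau\Big|\Big)d\mathsf m .
\]
By \eqref{eq:band}, there is $s_0>0$ such that the integrand is positive for $0<|s|\le s_0$ and all small $\tau$.

For the remaining $j$, we use $\Phi(j)=\Phi_0(s)+o(1)$ uniformly in $j$, where $\Phi_0(s)=\int A\cos(\omega s)\,d\mathsf m$.
The Riemann--Lebesgue lemma gives $s_1>s_0$ with $|\Phi_0(s)|\le\frac12\sqrt\lambda\,\Phi_0(0)$ for $|s|\ge s_1$.
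Since $\Lambda_j\ge2\sqrt{\lambda(1-\lambda)}>\sqrt\lambda$, the claim holds in this range.
On the compact set $s_0\le|s|\le s_1$, the maximum of $\Phi_0$ is smaller than $\Phi_0(0)$, and $\Lambda_j\to1$ uniformly.
This proves \eqref{eq:claim}.

Now fix $\tau$, and replace $\mathsf m$ by the uniform measure on $N$ equally spaced points of $J$.
Uniformly in $N$, the values $|\Phi(j)|$ are bounded and $\Phi(0)$ is bounded away from zero.
Since $\Lambda_j\to\infty$ as $|j|\to\infty$, only finitely many $j$ can violate \eqref{eq:claim}.
For these, the Riemann sums converge to the integrals.
So \eqref{eq:claim} persists for large $N$, and the space becomes $\mathbb R^{2N}$.

\textbf{Step 4: Convex interpolation.}
Define the finite convex function
\[
\psi(z)=\sup_{k\ge2}\big\{\langle g^{[k]},z\rangle-\lambda\langle g^{[k]},\zeta^{[k]}\rangle\big\}.
\]
At $z=\zeta^{[k+j]}$, piece $k+j$ minus piece $k$ equals $\frac\tau\varepsilon\eta^{2k-2+j}\big(\Lambda_j\Phi(0)-\Phi(j)\big)$, by \eqref{eq:corr}.
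This is nonnegative by \eqref{eq:claim}.
Hence $g^{[k]}\in\partial\psi(\zeta^{[k]})$ for $k\ge2$.
The pieces tend pointwise to zero and are negative at the origin, so $\psi\ge0=\psi(0)$.
Let $\psi_i=\psi$ at active nodes and $\psi_i=0$ at passive nodes.
Then $g_i^{[k]}\in\partial\psi_i(\zeta_i^{[k]})$ for all $i$ and $k\ge2$.

\textbf{Step 5: Starting from rest.}
Algorithm~\ref{alg} starts with zero velocity, which we arrange with one extra coordinate.
For a large number $M$, put
\[
\mathbf x^{[-1]}=\mathbf x^{[0]}=(x^{[0]},M),\qquad\mathbf x^{[1]}=(x^{[1]},1),\qquad\mathbf x^{[k]}=(x^{[k]},0)\quad(k\ge2).
\]
Let $\mathbf z_i^{[1]}=\mathbf x^{[1]}$ and $\mathbf z_i^{[k]}=(\zeta_i^{[k]},0)$ for $k\ge2$.
These points average to $\mathbf x^{[k]}$.
Let $\mathbf y_i^{[k]}=c\mathbf x^{[k]}+b_i(\mathbf x^{[k]}-\mathbf x^{[k-1]})$.
Its last coordinate is $c+b_i(1-M)$ for $k=1$, is $-b_i$ for $k=2$, and is $0$ for $k\ge3$.
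Therefore the convex function
\[
\Psi_i^0(z,u)=\psi_i(z)+\max\big\{0,\ (c+b_i(1-M))u,\ -b_iu\big\}
\]
has the subgradient $\mathbf y_i^{[k]}-\mathbf z_i^{[k+1]}$ at $\mathbf z_i^{[k+1]}$ for every $k\ge1$.

Let $\Psi_i$ be the maximum of $\Psi_i^0$ and the affine function that has gradient $\mathbf y_i^{[0]}-\mathbf z_i^{[1]}$ and agrees with $\Psi_i^0$ at $\mathbf z_i^{[1]}$.
On bounded subsets of $\{u=0\}$, this affine function is at most $(\max\{0,-b_i\}-c)M+O(1)$ as $M\to\infty$.
Since $b_i>-c$, for large $M$ it is negative at the origin and at all $\mathbf z_i^{[k]}$ with $k\ge2$.
At these points $\Psi_i=\Psi_i^0$, so the subgradients above persist and $\Psi_i\ge0=\Psi_i(0)$. Consequently
\[
\prox_{\Psi_i}(\mathbf y_i^{[k]})=\mathbf z_i^{[k+1]}\qquad\text{for all }k\ge0,
\]
where $\prox_\Psi(\mathbf y)$ minimizes $\Psi(\mathbf z)+\frac12\|\mathbf z-\mathbf y\|^2$ over $\mathbf z$.

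Finally, define
\[
f_i(\mathbf x)=\frac\mu2\|\mathbf x\|^2+\frac Lc\min_{\mathbf z}\Big\{\Psi_i(\mathbf z)+\frac12\|\mathbf z-c\mathbf x\|^2\Big\}.
\]
The Moreau envelope of a convex function $\Psi$ is convex and $1$-smooth, with gradient $\mathbf y-\prox_\Psi(\mathbf y)$.
Hence $f_i$ satisfies Assumption~\ref{ass:2}, is minimized at $0$, and obeys $\mathbf x-\nabla f_i(\mathbf x)/L=\prox_{\Psi_i}(c\mathbf x)$.
The exact iterates of Algorithm~\ref{alg} are therefore the $\mathbf x^{[k]}$, and $\|\mathbf x^{[k]}\|^2\ge e^{-r\tau k}$.
This proves (ii).

\section{Proof of Theorem~\ref{thm:range}}\label{app:range}

Put $u=\tau^2/2$, $\gamma=1-b$ and $\gamma'=b+m$.
Then $\gamma+\gamma'=2-u$ and $\Gamma=\gamma\gamma'-\sigma^2$.
So $\Gamma>0$ implies $\gamma,\gamma'\in(0,2-u)$. Set
\[
t=\frac\Gamma{3\gamma'}\in\Big[\frac\Gamma6,\frac\gamma3\Big],\qquad\rho=m-t,\qquad\nu=u\gamma'+t(\gamma-t)>0 .
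\]
Since $t<(1+m)/3\le m$, we have $0<\rho\le1-t\le\vartheta$.

For vectors $x,x^-$, write $d=x-x^-$, $\bar x=(x+x^-)/2$ and $N(x,x^-)=\|x-\rho x^-\|^2+\nu\|x^-\|^2$. Then
\[
x-\rho x^-=(u+t)\bar x+\Big(1-\frac{u+t}2\Big)d,\qquad
(c-\rho)x+bd=(t-u)\bar x+\Big(b+\frac{t-u}2\Big)d ,
\]
and $\|x\|^2-\|x^-\|^2=2\langle\bar x,d\rangle$.
The choice of $\nu$ cancels the cross terms, and we obtain
\begin{equation}\label{eq:ident}
N-\|(c-\rho)x+bd\|^2-\sigma^2\|d\|^2-\nu\|x\|^2=2\tau^2t\|\bar x\|^2+\tfrac23\Gamma\|d\|^2 .
\end{equation}
Next, $(u+t)^2+\nu=u(u+2t+\gamma')+t\gamma\le\tau^2+t\gamma\le4$.
Therefore $N\le2(\tau^2+t\gamma)\|\bar x\|^2+4\|d\|^2$, and the right side of \eqref{eq:ident} is at least
\[
\min\Big\{\frac t2,\frac{\tau^2}{2\gamma},\frac\Gamma6\Big\}N\ge(1-\vartheta)N .
\]
Let $V^{[k]}=\hat\phi^{[k]}+\|w^{[k]}\|_n^2+N(x^{[k]},x^{[k-1]})$.
Lemma~\ref{lem:step} with $\pi=0$ gives
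\[
\hat\phi^{[k+1]}+\|w^{[k+1]}\|_n^2+N(\hat z^{[k+1]},x^{[k]})\le\vartheta V^{[k]}+\delta^2 .
\]
Hence $\sqrt{V^{[k+1]}}\le\sqrt{\vartheta V^{[k]}}+2\delta$.
Since $\nu>0$, the quantities $V^{[k]}$ and $S^{[k]}$ are comparable, with constants that depend only on $\tau,\rho,\nu$.
Iterating and using \eqref{eq:S} proves the bound.

For the converse, take all costs equal to $\mu x^2/2$ and consider \eqref{eq:chi} with $b=c\beta$.
If $b\ge1$, the product of the roots is at least $1$.
If $b\le-m$, then $\chi(-1)=2(b+m)\le0$, so some root is at most $-1$.
In both cases \eqref{eq:roots} excludes every rate $\vartheta<1$.

\section{Proof of Theorem~\ref{thm:common}}\label{app:common}

Put $u=(1-\tau)^{1/3}$, $\eta=u^2$, $\rho=u^4$ and $\nu=u^6(1-u)^2$.
Here $\sigma=0$, $b=u^6$, $c+b=2u^3$ and $\rho\le c$.
With $N(x,x^-)=\|x-\rho x^-\|^2+\nu\|x^-\|^2$, direct expansion gives
\begin{multline}\label{eq:quad}
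\rho N(x,x^-)-\|(c-\rho)x+b(x-x^-)\|^2-\nu\|x\|^2\\
=u^4(1-u)^2\big(\|ux-u^3x^-\|^2+(1-u)(1+3u)\|x\|^2\big)\ge0 .
\end{multline}
For $k\ge1$, let $Y_k^2=\hat\phi^{[k]}+\|w^{[k]}\|_n^2+N(\hat z^{[k]},x^{[k-1]})$.
Lemma~\ref{lem:step} with $\pi=0$, together with \eqref{eq:quad}, gives
\[
Y_{k+1}\le T(Y_k),\qquad T(Y):=\sqrt{\rho(Y+\delta)^2+\rho^2\delta^2}.
\]

To bound $Y_1$, use \eqref{eq:first}, the identity $\hat z^{[1]}=cx^{[0]}-\hat g^{[1]}$, the convexity bound $\langle\hat g^{[1]},x^{[0]}\rangle\ge\hat F(x^{[0]})$, and \eqref{eq:quad} with $x=x^-$. They give
\[
Y_1^2\le2\rho\hat F(x^{[0]})+\rho\big((1-\rho)^2+\nu\big)\|x^{[0]}\|^2\le\rho Y_0^2,\qquad Y_0:=2\sqrt{G^{[0]}/L},
\]
where we used $1-\rho\le4\tau/3$ and $\nu\le\tau^2/9$.

On $[0,\infty)$ the map $T$ is increasing and $\eta$-Lipschitz.
The point $Y_*=2\eta\delta/(1-\rho)$ satisfies
\[
Y_*^2-T(Y_*)^2=\rho\delta^2\Big(\frac4{1+\eta}-1-\rho\Big)\ge0 .
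\]
Hence $Y_k\le\eta^kY_0+Y_*$.
Also $\|x^{[k]}\|\le\rho\|x^{[k-1]}\|+Y_k+\delta$ and $Y_*+\delta\le2\delta/(1-\rho)$.
Since $\|x^{[0]}\|\le Y_0/\tau\le Y_0/(1-\eta)$, induction gives
\[
\|x^{[k]}\|\le\frac{\eta^kY_0}{1-\eta}+\frac{2\delta}{(1-\rho)^2}.
\]

Because $\tau^2+c=1$, we have $\tau^2\|\hat z^{[k+1]}\|^2\le\|\hat z^{[k+1]}-\rho x^{[k]}\|^2+\tau^2\rho^2\|x^{[k]}\|^2/c$.
Thus \eqref{eq:gap} yields
\[
2G^{[k+1]}/L\le Y_{k+1}^2/c+(\tau\rho/c)^2\|x^{[k]}\|^2+\delta^2 .
\]
Let $\Theta=\rho\tau^2/(c(1-\rho)^2)$.
Insert the two bounds above, and use $\rho\le c$, $1-\eta\ge(1-\rho)/2$ and Minkowski's inequality. This gives
\[
\sqrt{2G^{[k+1]}/L}\le\sqrt{1+4\Theta}\;\eta^kY_0+\sqrt{4\Theta+4\Theta^2+\tau^2}\;\frac\delta\tau .
\]
Writing $1-\tau=e^{-\lambda}$, we have
\[
\frac{1-\rho}\eta=2\sinh\frac{2\lambda}3\ge\frac83\sinh\frac\lambda2=\frac{4\tau}{3\sqrt{1-\tau}} ,
\]
so $\Theta\le\frac9{16(1+\tau)}$.
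Therefore $1+4\Theta\le13/4$.
The resulting bound on $4\Theta+4\Theta^2+\tau^2$ is convex in $\tau\in[0,1]$ and is at most $225/64$ at both endpoints.
Finally, $(A+B)^2\le9A^2+\frac98B^2$ and $\delta^2=4p\Delta^2$ give
\[
G^{[k+1]}\le\frac{117}2\rho^kG^{[0]}+\frac{2025}{256}\kappa Lp\Delta^2 ,
\]
which proves Theorem~\ref{thm:common}.

\end{document}
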